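# LipsEM: Imposing Any Compact Bin-wise Symmetry on Lipschitz Networks with Arbitrarily Small Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Standard convergence guarantees for plug-and-play (PnP) recovery require networks with a known Lipschitz constant. For single-channel audio, Lipschitz-continuous amplitude modifiers provide such networks while respecting the phase symmetry of each time-frequency bin. We study multichannel signals and, more generally, any compact group acting orthogonally and independently on each of $N$ bins.

We first prove two obstructions. With two or more microphones, a deterministic procedure that makes every 1-Lipschitz network phase-equivariant with a fixed Lipschitz bound, and leaves equivariant networks unchanged, needs exponentially many network evaluations in $N$. An architecture with one network on invariant features cannot represent all 1-Lipschitz equivariant mappings unless its worst-case Lipschitz constant is at least the Euclidean distortion of the orbit space.

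Our main result avoids both obstructions. For every such group and every $\varepsilon>0$, there is an architecture whose depth and number of channels do not depend on $N$, and which is equivariant and $(1+\varepsilon)$-Lipschitz whenever its learnable mappings are 1-Lipschitz. As these range over all 1-Lipschitz mappings, it represents every 1-Lipschitz equivariant mapping exactly. The key is an almost isometric embedding of orbit spaces into spaces with an indefinite inner product. We also express the worst-case Lipschitz constant of any feedforward bin-wise architecture with untied learnable mappings as a convex program. The main result is an existence theorem: one fixed layer is not given in closed form.

**Index Terms**—Lipschitz constant, equivariance, microphone array, orbit space, plug-and-play (PnP) method.

## I. Introduction

A deep neural network (DNN) inside an iterative algorithm receives inputs that it never met in training, so its behavior must be controlled globally. The usual tool is the Lipschitz constant. For example, PnP methods [3] converge when the residual $\mathrm{Id}-\mathcal D$ of the denoiser has Lipschitz constant below one and the data term is sufficiently strongly convex [4]. Because this condition is a threshold, a constant factor in a Lipschitz bound has a direct cost. A residual that vanishes at zero and has constant $1/\sqrt2$ cannot attenuate any input by more than 10.7 dB.

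In the absence of symmetry, no factor needs to be lost. Networks built from 1-Lipschitz layers [5] were recently shown to approximate every 1-Lipschitz mapping between Euclidean spaces [6], [7]. Audio DNNs, however, are usually designed to respect a symmetry. Matsumoto *et al.* [1], [2] studied amplitude modifiers (AMs),

$$\mathcal D(\mathbf z)=\mathcal A(|\mathbf z|)\odot\operatorname{sign}(\mathbf z),$$

which commute with a separate phase rotation of each time-frequency bin. They characterized the Lipschitz-continuous AMs, called LipsAMs, and used them for convergent PnP. They also proved that the worst-case constant of their architectures is reached with two bins.

Their construction relies on the fact that a complex number, up to phase, is a point on a half-line. This fails when a bin holds the signals of several microphones. The phase differences between microphones carry spatial information, and the set of such vectors up to a common phase is a curved space.

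Existing ways of imposing such a symmetry are of three kinds. *Group averaging* preserves the Lipschitz constant, but must integrate over one phase per bin. *Canonicalization* and frame averaging [8] evaluate the network on a few normalized inputs. Dym *et al.* [9] showed that continuous canonicalization is often impossible and restored continuity by weighted frames. *Invariant features* can be made bi-Lipschitz, but they necessarily distort distances for many groups [10], [11].

In this paper, we show that symmetry need not cost any fixed factor. We call the mappings under study *LipsEMs (Lipschitz-continuous Equivariant Modifiers)*. Our architecture gives the network features that exaggerate distances. The network hands the excess back through additional output channels, and a fixed layer reuses it in the next pass. The excess is thus paid for only once.

Our contributions are as follows:

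- We prove that the direct extension of LipsAM to two or more microphones needs exponentially many evaluations (Theorem 2). We also show that one network on invariant features loses at least the Euclidean distortion (Proposition 3).
- We prove that, for every compact orthogonal group, the squared distance between orbits is a difference of two squared feature distances, up to arbitrarily small relative error (Theorem 4).
- We construct an architecture of depth and channel count independent of $N$ that is always $(1+\varepsilon)$-Lipschitz and, with arbitrary 1-Lipschitz learnable mappings, represents every 1-Lipschitz equivariant modifier (Theorem 5). This is the main result.
- We express the worst-case constant of a feedforward architecture with $K$ untied learnable mappings as a convex program, and show that $K+1$ bins suffice to reach it (Theorem 8).

Sect. II fixes notation. Sect. III presents the obstructions and the architecture, Sect. IV evaluates Lipschitz constants, and Sect. V treats PnP. Sect. VI concludes the paper.

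## II. Lipschitz Continuity and Bin-wise Architectures

### A. Notation

All vector spaces are finite-dimensional and Euclidean, and complex spaces are regarded as real ones. A mapping is *nonexpansive* if it is 1-Lipschitz. When two arguments are compared, $\Delta f$ denotes the difference between the two values of $f$.

We use Kirszbraun's theorem [12]: a nonexpansive mapping from a subset of a Euclidean space into another Euclidean space has a nonexpansive extension to the whole space.

For $r\ge0$, let $\operatorname{clip}(z,r)$ be the projection of $z$ onto the centered ball of radius $r$. It is nonexpansive jointly in $(z,r)$. This follows from the identity

$$\|z-z'\|^2=(\|z\|-\|z'\|)^2+2\|z\|\|z'\|\bigl(1-\cos\angle(z,z')\bigr).$$

### B. Bin-wise Architectures

Each of $N$ bins holds an input in a space $V$ and an output in a space $W$. Bold letters denote collections over all bins. A mapping defined on one bin is applied to such collections bin by bin.

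A *bin-wise architecture* with depth $K$ and $m$ channels consists of fixed single-bin Lipschitz mappings $\varphi_1,\dots,\varphi_K,\psi$. It computes

$$\mathbf p_k=\varphi_k(\mathbf z,\mathbf q_1,\dots,\mathbf q_{k-1}),\qquad \mathbf q_k=\mathcal L_k(\mathbf p_k),\qquad \mathcal D(\mathbf z)=\psi(\mathbf z,\mathbf q_1,\dots,\mathbf q_K). \tag{1}$$

The learnable mappings $\mathcal L_k:(\mathbb R^m)^N\to(\mathbb R^m)^N$ are nonexpansive and may mix the bins freely. We write $B^{(N)}$ for the supremum of $\operatorname{Lip}(\mathcal D)$ over all choices of them. The amplitude-modifying parts of the LipsAMs in [1] have $K=m=1$.

## III. LipsEM: Definition and Architecture

Let a compact group $G$ act continuously and orthogonally on $V$ and $W$. The group $G^N$ then acts bin by bin. The distance between orbits is

$$d(z,z')=\min_{g\in G}\|z-gz'\|,$$

and we use the same symbol for other group actions.

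**Definition 1 (LipsEM).** A mapping $\mathcal F:V^N\to W^N$ is an *equivariant modifier (EM)* if $\mathcal F(\mathbf g\mathbf z)=\mathbf g\mathcal F(\mathbf z)$ for all $\mathbf g\in G^N$ and $\mathbf z\in V^N$. A *LipsEM* is a Lipschitz-continuous EM.

Our main example is the phase group $G=U(1)$ acting on $V=\mathbb C^M$ and $W=\mathbb C^{M'}$. For $M=M'=1$, the EMs include AMs and complex masks computed from amplitudes. For $M\ge2$, they include mask-based beamformers driven by amplitudes and inter-microphone phase differences. Another example is the group that permutes the sources within each frequency, which is the ambiguity of frequency-domain source separation.

If $\mathcal F$ is a nonexpansive EM, then transforming only the $n$th bin shows that $(z_n,\mathcal F(\mathbf z)_n)$ belongs to

$$X_0=\{(z,a)\in V\times W:\ \|a-ga\|\le\|z-gz\|\ \text{ for all } g\in G\}. \tag{2}$$

For AMs this is the condition $|a|\le|z|$, which underlies the zero-preserving property in [1].

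### A. Phase Normalization Does Not Extend to Two Microphones

LipsAM-E [1] removes the phase, evaluates a network, clips the result, and restores the phase. We formalize all procedures of this kind.

A *$K$-query wrapper with constant $B$* is a deterministic procedure with the following properties. Given $\mathbf z$ and a nonexpansive $\mathcal E:(\mathbb C^M)^N\to(\mathbb C^M)^N$, it evaluates $\mathcal E$ at no more than $K$ adaptively chosen points and returns $\mathcal D_{\mathcal E}(\mathbf z)$. The mapping $\mathcal D_{\mathcal E}$ is always a $B$-Lipschitz EM for the phase group. If $\mathcal E$ is already an EM, then $\mathcal D_{\mathcal E}=\mathcal E$.

For $M=1$, the mapping $\operatorname{clip}(\mathcal E(|\mathbf z|),|\mathbf z|)\odot\operatorname{sign}(\mathbf z)$ is a one-query wrapper whose constant does not depend on $N$. A second microphone rules this out.

**Theorem 2 (Exponential cost of wrappers).** For every $B\ge1$ there is $c>0$ such that, for all $M,N\ge2$, every $K$-query wrapper with constant $B$ satisfies $K\ge c\,e^{cN}$.

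*Proof.* See Appendix A. ∎

### B. One Network on Invariant Features Loses a Factor

The network can instead be given invariant features, such as $zz^{\mathsf H}/\|z\|$. The *Euclidean distortion* $c_2(V/G)$ is the infimum of the numbers $D$ for which some invariant mapping $\varphi$ into a Euclidean space satisfies $d\le\|\Delta\varphi\|\le D\,d$.

**Proposition 3.** Let $W=V$ and $K=1$, and let $\varphi_1$ be invariant. If the architecture (1) represents every nonexpansive EM for $N=2$, then $B^{(2)}\ge c_2(V/G)$.

*Proof.* See Appendix B. ∎

For the phase group and $M\ge2$, the distortion is $\sqrt2$ [10]. For permutations of $J$ stereo sources it is unbounded in $J$, because the 2-Wasserstein space over $\mathbb R^3$ has no bi-Lipschitz embedding into a Hilbert space [13].

### C. Signed Features Remove the Distortion

The distortion disappears if some features are counted with a negative sign. To handle inputs and outputs together, we prove this for quadratic forms that may be indefinite.

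**Theorem 4 (Signed features).** Let a compact group $G$ act continuously and orthogonally on $E$. Let $Q$ be an invariant quadratic form, let $c>0$, and define

$$X=\{w\in E:\ Q(w-gw)\ge c\|w-gw\|^2\ \text{ for all }g\in G\},$$

$$d_Q(w,w')=\min_{g\in G}Q(w-gw').$$

For every $\eta>0$, there are $m\in\mathbb N$ and invariant Lipschitz mappings $\sigma_+,\sigma_-:X\to\mathbb R^m$ such that, for all $w,w'\in X$,

$$\Bigl|\,\|\Delta\sigma_+\|^2-\|\Delta\sigma_-\|^2-d_Q(w,w')\Bigr|\le\eta\,d(w,w')^2. \tag{3}$$

*Proof.* See Appendix C. ∎

For $Q=\|\cdot\|^2$ and $c=1$, we have $X=E$ and $d_Q=d^2$. Thus every such orbit space embeds almost isometrically into a space with an indefinite inner product.

Indefinite embeddings of finite metric spaces are classical [14]. The point of (3) is that finitely many Lipschitz features give a small *relative* error at all scales, including near points with nontrivial stabilizers. The proof uses a local-to-global induction in the spirit of Eriksson-Bique's Euclidean embeddings for discrete groups [11], together with homogeneous extension as in [10].

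### D. An Architecture with Arbitrarily Small Loss

The proposed architecture uses an invariant feature mapping $\varphi:V\to\mathbb R^m$ and a fixed *junction*

$$(\alpha,\pi):V\times\mathbb R^m\to W\times\mathbb R^m.$$

Starting from $\mathbf p_1=\varphi(\mathbf z)$, it computes, for $k=1,\dots,K$,

$$\mathbf q_k=\mathcal L_k(\mathbf p_k),\qquad \mathbf a_k=\alpha(\mathbf z,\mathbf q_k),\qquad \mathbf p_{k+1}=\pi(\mathbf z,\mathbf q_k),$$

and returns

$$\mathcal D(\mathbf z)=\frac1K\sum_{k=1}^K\mathbf a_k. \tag{4}$$

**Theorem 5 (Main theorem).** For every compact group $G$ acting continuously and orthogonally on $V$ and $W$, and every $\varepsilon>0$, there exist $m$, $K$, and Lipschitz mappings $\varphi,\alpha,\pi$ such that the following hold for all $N$.

(i) For any nonexpansive $\mathcal L_1,\dots,\mathcal L_K$, the mapping $\mathcal D$ in (4) is an EM with $\operatorname{Lip}(\mathcal D)\le1+\varepsilon$.

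(ii) Every nonexpansive EM $\mathcal F:V^N\to W^N$ equals $\mathcal D$ for some nonexpansive $\mathcal L_1$ and $\mathcal L_2=\dots=\mathcal L_K$. If $\mathcal F$ commutes with a group of bin permutations, such as cyclic time shifts, then the $\mathcal L_k$ can be chosen to commute with it too.

*Proof.* See Appendix D. ∎

In the representation of $\mathcal F$, the network receives $\sigma_+(\mathbf z,\mathcal F(\mathbf z))$ and returns $\sigma_-(\mathbf z,\mathcal F(\mathbf z))$. From the latter and $\mathbf z$, the junction recovers both the output and $\sigma_+$. One side of (3) makes the network nonexpansive, and the other side bounds the junction.

The bounds for successive passes telescope. This type of energy balance is familiar from wave digital filters [15] and recurrent equilibrium networks [16].

Networks whose weight matrices have norm at most one are dense among nonexpansive mappings, uniformly on compact sets. This holds for MaxMin activations [6] and for ReLU activations [7].

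**Corollary 6.** If the $\mathcal L_k$ are restricted to either class of networks, then (4) is always a $(1+\varepsilon)$-Lipschitz EM, and it approximates every nonexpansive EM uniformly on compact sets.

*Proof.* The mapping (4) is a finite composition of Lipschitz mappings. It therefore depends continuously on the $\mathcal L_k$ under uniform convergence on compact sets. ∎

### E. Microphone Arrays

For the phase group, the signed features are explicit. They are normalized tensor powers of the spatial covariance matrix of the input-output pair.

**Proposition 7.** Let $G=U(1)$ act by multiplication on $V=\mathbb C^M$ and $W=\mathbb C^{M'}$. In Theorem 5, the depth $K$ can be chosen to depend only on $\varepsilon$, with $m\le(M+M')^{C_\varepsilon}$ for a constant $C_\varepsilon$ that depends only on $\varepsilon$.

*Proof.* See Appendix E. ∎

## IV. Evaluation of Lipschitz Constants

Theorem 5(i) is proved by summing a quadratic inequality over the bins. We now show that this method gives the exact worst-case constant of every architecture (1). Such certificates are used in [17], and their exactness here is an instance of the lossless S-procedure principle [18].

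**Theorem 8 (Exact worst-case constant).** For any bin-wise architecture (1) with independently chosen $\mathcal L_1,\dots,\mathcal L_K$,

$$\sup_N B^{(N)}=B^{(K+1)}=\sqrt{\beta^\star}.$$

Here $\beta^\star$ is the infimum of the $\beta\ge0$ for which there exist $\lambda_1,\dots,\lambda_K\ge0$ such that

$$\|\Delta\psi\|^2+\sum_{k}\lambda_k\|\Delta\varphi_k\|^2\le\beta\|\Delta z\|^2+\sum_k\lambda_k\|\Delta q_k\|^2 \tag{5}$$

for all pairs of single-bin arguments $(z,q_1,\dots,q_K)$.

*Proof.* See Appendix F. ∎

The constraints (5) are linear in $(\beta,\lambda)$, so this is a convex program in $K+1$ variables.

The proof also applies when the input space is the half-line of amplitudes. For the mappings $\psi(\mathcal L(\mathbf x),\mathbf x)$ of [1], with $\operatorname{Lip}(\mathcal L)\le L$, it recovers the reduction to two bins and gives

$$\beta^\star=\inf_{\lambda,\mu>0}\Bigl\{\lambda L^2+\mu:\ \frac{(\partial_1\psi)^2}{\lambda}+\frac{(\partial_2\psi)^2}{\mu}\le1\ \text{ almost everywhere}\Bigr\}.$$

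Every feasible pair $(\lambda,\mu)$ certifies an upper bound. In contrast, a numerical search in the seven-variable maximization of [1] approaches the constant from below.

## V. Convergent PnP Recovery as an Application of LipsEM

Let the data term be differentiable and $\mu$-strongly convex, and let the residual of the denoiser be $C$-Lipschitz with $C<1$. Then PnP-ADMM converges to a unique fixed point whenever the weight of the data term exceeds $C/(\mu(1+C-2C^2))$ [4, Corollary 3].

Let $W=V$, and let $\mathbf S$ be a linear isometry into $V^N$, such as a multichannel short-time Fourier transform with a Parseval-tight window. Following the normalization of [1], we define the denoiser

$$\mathbf x\mapsto\mathbf x-\frac{C}{1+\varepsilon}\,\mathbf S^*\mathcal D(\mathbf S\mathbf x), \tag{6}$$

where $\mathcal D$ is given by (4).

**Corollary 9.** Under the above conditions on the data term and its weight, PnP-ADMM with (6) converges for all nonexpansive $\mathcal L_k$. Moreover, every denoiser $\mathrm{Id}-\mathbf S^*\mathcal R\mathbf S$, where $\mathcal R$ is an EM with $\operatorname{Lip}(\mathcal R)\le C/(1+\varepsilon)$, has the form (6).

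*Proof.* The residual in (6) is $C$-Lipschitz by Theorem 5(i). For the second statement, apply Theorem 5(ii) to $(1+\varepsilon)\mathcal R/C$, the case $C=0$ being trivial. ∎

Thus every EM residual with $\operatorname{Lip}(\mathcal R)<1$ belongs to a structurally convergent family (6), for suitable $C$ and $\varepsilon$.

## VI. Conclusion

We showed that any compact bin-wise symmetry can be imposed on Lipschitz networks with arbitrarily small loss, using a depth and a channel count that do not depend on the number of bins. For multichannel audio, this is achieved neither by wrappers with subexponentially many queries nor by one network on invariant features.

The construction is not yet a practical design. The junction comes from an extension theorem, we give no estimates of $m$ and $K$ for general groups, and we report no experiments. Our results also leave in place any cost of the contraction condition itself. A junction in closed form for small arrays is a natural next goal.

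## Appendix A: Proof of Theorem 2

We use Rao's concentration bound [19]. Consider a finite game in which two players answer their questions without communicating, and suppose that they cannot win with probability above $v$. For each $\tau>0$ there is $c_0>0$ with the following property. If $N$ independent copies are played at once, every strategy wins at least $(v+\tau)N$ of them with probability at most $2e^{-c_0N}$.

*Step 1: Phases cannot be chosen with small energy.* We claim that for every $A>0$ there are $\delta>0$ and a finitely supported distribution of pairs $(u,v)$ of orbits of unit vectors in $\mathbb C^2$, with $d(u,v)\le\delta$, such that

$$\mathbb E\|s(u)-s'(v)\|^2\ge A\delta^2 \tag{7}$$

whenever $s$ and $s'$ select a point from each orbit.

These orbits form a two-sphere $\Sigma$ under the Hopf mapping $s\mapsto ss^{\mathsf H}$. Take uniformly shape-regular triangulations of $\Sigma$ whose edge lengths are at most $\delta$ and comparable to $\delta$, with $\delta\to0$. Let $(u,v)$ be uniform over the ordered pairs of equal or adjacent vertices. There are $O(\delta^{-2})$ such pairs.

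Suppose that (7) fails for all these triangulations. By the triangle inequality, the sums $\sum_{\text{edges}}\|s(u)-s(v)\|^2$ are then bounded. Hence the piecewise linear interpolants of $s$ are bounded in the Sobolev space $H^1(\Sigma;\mathbb C^2)$. They are within $O(\delta)$ in $L^2$ of an exact selection from the orbits. A subsequence therefore converges, weakly in $H^1$ and strongly in $L^2$, to a mapping $s\in H^1$ that selects a point from almost every orbit.

Consider $\int_\Sigma\sum_{j=1}^2 \mathrm ds_j\wedge \mathrm d\bar s_j$. It vanishes for every mapping in $H^1(\Sigma;\mathbb C^2)$, by Stokes' theorem and smooth approximation. On the unit sphere of $\mathbb C^2$, however, this two-form is the Hopf pullback of a nonzero multiple of the area form. By the chain rule, the integral is nonzero for our $s$. This contradiction proves the claim.

Fix $A=208B^2$ and the corresponding $\delta$. Put $\theta=13B^2\delta^2$, and fix a finite $\delta$-net on each orbit in the support.

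*Step 2: A wrapper gives short lists of phases.* Consider a wrapper on $N+1$ bins, regard $\mathbb C^2$ as a subspace of $\mathbb C^M$, and put $\gamma=2B\delta\sqrt N$. For a nonexpansive $h:(\mathbb C^M)^N\to\mathbb R_+$, define the nonexpansive mapping

$$\mathcal E_h(z_0,\mathbf z)=(\operatorname{clip}(z_0,h(\mathbf z)),0,\dots,0).$$

It is an EM if $h$ is invariant. Fix $z_0$ with $\|z_0\|\ge\gamma$.

Let $\mathbf x,\mathbf y$ consist of fixed representatives of orbits with $d(x_n,y_n)\le\delta$ for all $n$. We run the wrapper twice and record the last $N$ bins of each query.

- On $(z_0,\mathbf x)$ with $h=0$, the first output bin is zero. Call the recorded set $P(\mathbf x)$.
- On $(z_0,\mathbf y)$ with $h_{\mathbf y}=(\gamma-d(\cdot,\mathbf y))_+$, that bin has norm $\gamma$. Call the recorded set $P'(\mathbf y)$.

The nonexpansive function

$$h=\max_{\mathbf p'\in P'(\mathbf y)}\bigl(h_{\mathbf y}(\mathbf p')-\|\cdot-\mathbf p'\|\bigr)_+$$

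agrees with $h_{\mathbf y}$ on $P'(\mathbf y)$. If it vanished on $P(\mathbf x)$, both runs would be unchanged when the network is replaced by $\mathcal E_h$. Equivariance and the Lipschitz bound would then give $\gamma\le B\,d(\mathbf x,\mathbf y)\le\gamma/2$, which is false. Hence some $\mathbf p\in P(\mathbf x)$ and $\mathbf p'\in P'(\mathbf y)$ satisfy

$$\|\mathbf p-\mathbf p'\|+d(\mathbf p',\mathbf y)<\gamma.$$

In particular, $d(\mathbf p,\mathbf x)<3\gamma/2$.

Replace each recorded query by a nearest point on the orbit of its input, and round each bin to the net. This gives lists $(\mathbf s^i(\mathbf x))_{i\le K}$ and $(\mathbf s'^j(\mathbf y))_{j\le K}$. For some $(i,j)$, the two entries are within $5\gamma/2+2\delta\sqrt N\le7B\delta\sqrt N$ of each other.

Now draw the $N$ pairs of orbits independently from the distribution of Step 1. For some fixed $(i,j)$, with probability at least $K^{-2}$,

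$$\frac1N\sum_n\frac14\|s_n^i(\mathbf x)-s_n'^j(\mathbf y)\|^2\le\theta. \tag{8}$$

*Step 3: A game.* The players receive $u$ and $v$ and answer with net points $s$ and $s'$ on these orbits. Put $\ell=\|s-s'\|^2/4\in[0,1]$. By (7), $\mathbb E\ell\ge4\theta$ for every strategy.

We make the referee reject with probability close to $\ell$ by a deterministic rule. The players also receive independent uniform $\mathbf U\in\mathbb F_2^{r\times L}$ and $\mathbf b\in\mathbb F_2^L$, respectively. The referee reads $\mathbf U\mathbf b$ as an integer $t\in\{1,\dots,2^r\}$ and rejects if $t2^{-r}\le\ell$.

Given $(u,v)$, each pair of answers occurs on a product set $\mathcal U\times\mathcal B$ of values of $(\mathbf U,\mathbf b)$. Lindsey's lemma [20], applied to each nonzero character of $\mathbb F_2^r$, gives

$$\bigl|\Pr(\mathcal U\times\mathcal B,\ \mathbf U\mathbf b=t)-2^{-r}\Pr(\mathcal U\times\mathcal B)\bigr|\le2^{-L/2}.$$

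The bound $\mathbb E\ell\ge4\theta$ holds for each fixed $(\mathbf U,\mathbf b)$. Choosing first $r$ and then $L$ large, we conclude that every strategy loses with probability at least $3\theta$. We may also assume $2^{-L}\le\theta/2$.

In $N$ copies, let the players use the strategies in (8), ignoring $\mathbf U$ and $\mathbf b$. Given (8), the expected fraction of losses is at most $\theta+2^{-L}\le3\theta/2$. By Markov's inequality, this fraction is at most $2\theta$ with conditional probability at least $1/4$. Rao's bound now gives $K^{-2}/4\le2e^{-c_0N}$, where $c_0$ depends only on $B$. ∎

## Appendix B: Proof of Proposition 3

Let $\lambda=\sup_z\operatorname{Lip}(\psi(z,\cdot))$. Choose a point $(z_1,q)$ where the derivative of $\psi(z_1,\cdot)$ has norm close to $\lambda$. Choose a point $z_2$ where the derivative of $\varphi_1$ has norm close to $\operatorname{Lip}(\varphi_1)$.

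An affine nonexpansive $\mathcal L_1$ can produce $q$ in the first bin and send the extremal direction of the second bin to that of the first. Varying $z_2$ then shows that $B^{(2)}\ge\lambda\operatorname{Lip}(\varphi_1)$.

Next, fix $x,y\in V$ and consider the nonexpansive EM

$$\mathcal F(z_1,z_2)=(\operatorname{clip}(z_1,d(z_2,x)),0).$$

For $\|z_1\|\ge d(x,y)$, its first output changes by $d(x,y)$ as $z_2$ changes from $x$ to $y$. Since the architecture represents $\mathcal F$, we have $d(x,y)\le\lambda\|\varphi_1(x)-\varphi_1(y)\|$. Therefore $d\le\|\Delta(\lambda\varphi_1)\|\le B^{(2)}d$. ∎

## Appendix C: Proof of Theorem 4

After rescaling $Q$ and decreasing $c$, assume that $|Q(w)|\le\|w\|^2$ and $c\le1$.

Call a function $\kappa(w,w')$ *representable* if it is a finite sum $\sum_j\Delta f_j\,\Delta f_j^*$ with invariant Lipschitz real functions $f_j,f_j^*$. Such a function equals $\|\Delta\sigma_+\|^2-\|\Delta\sigma_-\|^2$ for $\sigma_\pm=((f_j\pm f_j^*)/2)_j$. We use the following criterion.

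> (R) If $\kappa(w,w')=\sum_jf_j(w)f_j^*(w')$ is symmetric and vanishes for $w=w'$, then $\kappa=-\frac12\sum_j\Delta f_j\,\Delta f_j^*$, so it is representable.

We first locate the minimizers in $d_Q$. Let $w\in X$, and choose $w'$ in its orbit so that $\|w-w'\|=d$. Let $g$ attain $d_Q(w,w')$, and put $u=w-gw$. Since $w-gw'=u+g(w-w')$,

$$d^2\ge Q(w-gw')\ge c\|u\|^2-2\|u\|d-d^2.$$

Hence $\|u\|\le3d/c$, and so

$$\|w-gw'\|\le4d/c,\qquad |d_Q|\le16d^2/c^2. \tag{9}$$

Replacing $G$ by its image, we may assume that it is a compact Lie group. We use induction on its dimension and then on its number of components. The theorem may thus be assumed for all proper closed subgroups and all their orthogonal representations.

*Step 1: Fixed vectors.* Write $E=E^G\oplus E'$, where $E^G$ is the fixed subspace and $E'$ its orthogonal complement. Averaging over $G$ shows that the sum is also $Q$-orthogonal. Both $d^2$ and $d_Q$ therefore split into two terms, and the condition defining $X$ concerns only $E'$. The term of $d_Q$ on $E^G$ is a quadratic form in $\Delta w$, so it is representable.

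This settles the trivial group. It also allows us to assume $E^G=\{0\}$ and $X\ne\{0\}$.

*Step 2: Local approximation.* Let $w_0\in X$ be a unit vector. Its stabilizer $H$ is a proper closed subgroup. Let $\mathfrak m$ be a linear complement of the Lie algebra of $H$ in that of $G$. Then $\xi\mapsto\xi w_0$ maps $\mathfrak m$ isomorphically onto the tangent space $T$ of the orbit.

Differentiating the condition defining $X$ shows that $Q$ is positive definite on $T$. Hence $E=T\oplus S$, where $S$ is the $Q$-orthogonal complement of $T$. The space $S$ is $H$-invariant. By the inverse function theorem, the orbits of the points $w_0+n$, with $n\in S$ and $\|n\|<r$, cover a neighborhood of $w_0$.

Take two such points $w=w_0+n$ and $w'=w_0+n'$ in $X$. Write $d^H$ and $d_Q^H$ for the quantities defined by $H$ at $(n,n')$. Clearly $d\le d^H\le2r$ and $d_Q\le d_Q^H$. In the rest of this step, constants do not depend on $r$ once $r$ is small.

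Let $g$ attain either $d$ or $d_Q$. By (9), $\|w-gw'\|=O(d)$, and so $\|w_0-gw_0\|=O(r)$. The orbit mapping $G/H\to E$ is a smooth embedding. Hence $g=e^\xi h$ with $h\in H$, $\xi\in\mathfrak m$, and $\|\xi\|=O(r)$. It follows that

$$w-gw'=(n-hn')-\xi w_0+O(r\|\xi\|). \tag{10}$$

The first two terms lie in the complementary spaces $S$ and $T$. For small $r$, we therefore have

$$\|n-hn'\|+\|\xi\|\le C_1d.$$

In particular, $d^H\le C_1d$. When $g$ attains $d_Q$, (10) also gives

$$d_Q=Q(n-hn')+Q(\xi w_0)+O(r)d^2\ge d_Q^H-O(r)d^2.$$

Thus $|d_Q-d_Q^H|=O(r)d^2$.

Since $n-hn=w-hw$ for $h\in H$, the point $n$ belongs to the set $X$ defined for $(S,H,Q,c)$, and so does $n'$. The induction hypothesis approximates $d_Q^H$ with error at most $\eta(d^H)^2/(4C_1^2)\le\eta d^2/4$. Because $d^H\le C_1d$, the features in this approximation are well-defined Lipschitz functions of the $G$-orbit. For small $r$, we obtain a representable approximation of $d_Q$ near the orbit of $w_0$, with error at most $\eta d^2/2$.

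*Step 3: Gluing.* Let $Y$ be the compact metric space of orbits of unit vectors in $X$. Cover it by finitely many open sets $U_i$ from Step 2, with approximations $\kappa_i$. Extend their features to Lipschitz functions on $Y$.

Choose Lipschitz functions $\chi_i\ge0$ supported in $U_i$, with $\sum_i\chi_i^2=1$. Then

$$\omega(u,u'):=1-\sum_i\chi_i(u)\chi_i(u')=\frac12\sum_i(\Delta\chi_i)^2\le C_2\,d(u,u')^2$$

for some $C_2>0$. By the Stone–Weierstrass theorem, there is a symmetric finite sum $P(u,u')$ of products of Lipschitz functions such that $|P-d_Q|\le\eta/(2C_2)$ on $Y\times Y$. Define

$$\kappa_Y(u,u')=\sum_i\chi_i(u)\chi_i(u')\kappa_i(u,u')+\omega(u,u')P(u,u').$$

This is a symmetric finite sum of products of Lipschitz functions, and it vanishes on the diagonal. Moreover,

$$|\kappa_Y-d_Q|\le\sum_i\chi_i(u)\chi_i(u')|\kappa_i-d_Q|+\omega|P-d_Q|\le\eta d^2.$$

*Step 4: Extension to the cone.* Write $w=\rho u$ and $w'=\rho'u'$, with unit vectors $u,u'\in X$ and $\rho,\rho'\ge0$. Expanding the quadratic forms gives

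$$d(w,w')^2=(\rho-\rho')^2+\rho\rho'\,d(u,u')^2,$$

$$d_Q(w,w')=(\rho-\rho')\bigl(\rho Q(u)-\rho'Q(u')\bigr)+\rho\rho'\,d_Q(u,u').$$

By the first identity, $w\mapsto\rho f(u)$ is Lipschitz on $X$ whenever $f$ is Lipschitz on $Y$. The first term of the second identity is therefore representable. So is $\rho\rho'\kappa_Y(u,u')$, by (R). Their sum differs from $d_Q(w,w')$ by at most $\eta\rho\rho'd(u,u')^2\le\eta\,d(w,w')^2$. ∎

## Appendix D: Proof of Theorem 5

*Step 1: Features.* Put $\tau=\varepsilon/4$. For $w=(z,a)\in V\times W$, define

$$Q(w)=(1+3\tau)\|z\|^2-(1+\tau)\|a\|^2=(1+2\tau)(\|z\|^2-\|a\|^2)+\tau\|w\|^2. \tag{11}$$

The invariant set $X_0$ in (2) is contained in the set $X$ of Theorem 4 with $c=\tau$. Apply that theorem with $\eta=\tau$, and let $\Lambda>0$ bound the Lipschitz constants of $\sigma_\pm$.

For $w,w'\in X_0$, we have $d_Q+\tau d^2\le Q(\Delta w)+\tau\|\Delta w\|^2$. The upper bound in (3) therefore gives

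$$\|\Delta a\|^2+\|\Delta\sigma_+\|^2\le(1+4\tau)\|\Delta z\|^2+\|\Delta\sigma_-\|^2. \tag{12}$$

If $g$ attains $d_Q(w,w')$, then $d_Q-\tau d^2\ge Q(w-gw')-\tau\|w-gw'\|^2$. The lower bound in (3) gives

$$\|\Delta\sigma_+\|^2-\|\Delta\sigma_-\|^2\ge(1+2\tau)\bigl(\|z-gz'\|^2-\|a-ga'\|^2\bigr). \tag{13}$$

*Step 2: The fixed layers.* By (12), the assignment

$$\bigl(\sqrt{1+4\tau}\,z,\ \sigma_-(z,a)\bigr)\mapsto\bigl(a,\ \sigma_+(z,a)\bigr),\qquad (z,a)\in X_0,$$

is well defined and nonexpansive. Extend it by Kirszbraun's theorem, and write $(\alpha_0,\pi_0)(z,q)$ for the value at $(\sqrt{1+4\tau}\,z,q)$. Using the Haar probability measure, set

$$\alpha(z,q)=\int_Gg^{-1}\alpha_0(gz,q)\,\mathrm dg,\qquad \pi(z,q)=\int_G\pi_0(gz,q)\,\mathrm dg.$$

Then $\alpha$ is equivariant and $\pi$ is invariant in $z$. By convexity of the squared norm,

$$\|\Delta\alpha\|^2+\|\Delta\pi\|^2\le(1+4\tau)\|\Delta z\|^2+\|\Delta q\|^2. \tag{14}$$

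Because $X_0$ and $\sigma_\pm$ are invariant, averaging preserves the prescribed values:

$$(\alpha,\pi)\bigl(z,\sigma_-(z,a)\bigr)=\bigl(a,\sigma_+(z,a)\bigr),\qquad (z,a)\in X_0. \tag{15}$$

Finally, set $\varphi(z)=\sqrt2\,\Lambda\,\sigma_+(z,0)$ and $K=\lceil2\Lambda^4/\varepsilon\rceil$. None of these choices involves $N$.

*Step 3: Proof of (i).* By induction, all $\mathbf p_k$ and $\mathbf q_k$ are $G^N$-invariant functions of $\mathbf z$. Hence each $\mathbf a_k$ is equivariant. Summing (14) over the bins and using $\|\Delta\mathbf q_k\|\le\|\Delta\mathbf p_k\|$, we obtain

$$\|\Delta\mathbf a_k\|^2+\|\Delta\mathbf p_{k+1}\|^2\le(1+\varepsilon)\|\Delta\mathbf z\|^2+\|\Delta\mathbf p_k\|^2.$$

Sum this over $k$ and use $\|\Delta\mathbf p_1\|^2\le2\Lambda^4\|\Delta\mathbf z\|^2$. Then

$$\|\Delta\mathcal D\|^2\le\frac1K\sum_k\|\Delta\mathbf a_k\|^2\le\Bigl(1+\varepsilon+\frac{2\Lambda^4}K\Bigr)\|\Delta\mathbf z\|^2\le(1+\varepsilon)^2\|\Delta\mathbf z\|^2.$$

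*Step 4: Proof of (ii).* Let $\mathcal F$ be a nonexpansive EM. By (2), the functions $\mathbf s_\pm(\mathbf z)=\sigma_\pm(\mathbf z,\mathcal F(\mathbf z))$ are defined.

Given $\mathbf z$ and $\mathbf z'$, apply (13) in each bin and collect the group elements into $\mathbf g\in G^N$. Equivariance gives

$$\|\Delta\mathbf s_+\|^2-\|\Delta\mathbf s_-\|^2\ge(1+2\tau)\bigl(\|\mathbf z-\mathbf g\mathbf z'\|^2-\|\mathcal F(\mathbf z)-\mathcal F(\mathbf g\mathbf z')\|^2\bigr)\ge0.$$

Thus $\mathbf s_+(\mathbf z)\mapsto\mathbf s_-(\mathbf z)$ is well defined and nonexpansive. Let $\mathcal L_2=\dots=\mathcal L_K$ be a nonexpansive extension.

The function $\mathbf s_-$ is invariant and $\sqrt2\Lambda$-Lipschitz. Together with (13) for $a=a'=0$, this gives

$$\|\Delta\mathbf s_-\|\le\sqrt2\,\Lambda\,d(\mathbf z,\mathbf z')\le\|\varphi(\mathbf z)-\varphi(\mathbf z')\|.$$

Hence $\varphi(\mathbf z)\mapsto\mathbf s_-(\mathbf z)$ also has a nonexpansive extension, which we take as $\mathcal L_1$.

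Now $\mathbf q_1=\mathbf s_-(\mathbf z)$. Whenever $\mathbf q_k=\mathbf s_-(\mathbf z)$, (15) gives $\mathbf a_k=\mathcal F(\mathbf z)$ and $\mathbf p_{k+1}=\mathbf s_+(\mathbf z)$, so $\mathbf q_{k+1}=\mathbf s_-(\mathbf z)$ if $k<K$. Therefore $\mathcal D=\mathcal F$.

If $\mathcal F$ commutes with a group of bin permutations, so do both partially defined mappings. Averaging their extensions over that group proves the last assertion. ∎

## Appendix E: Proof of Proposition 7

Appendix D uses Theorem 4 only on $X_0$, which is now $\{\|a\|\le\|z\|\}$. We construct the features there directly.

Let $Q(\cdot,\cdot)$ be the Hermitian form associated with (11). For $w\in X_0\setminus\{0\}$, put $\rho=\sqrt{Q(w)}\ge\sqrt\tau\|w\|$ and $u=w/\rho$. Since $\rho-\rho'=(Q(w)-Q(w'))/(\rho+\rho')$, the invariant function $\rho$ is $(1+3\tau)/\sqrt\tau$-Lipschitz. Minimizing over the phase gives

$$d_Q=(\rho-\rho')^2+2\rho\rho'(1-t),\qquad t=|Q(u,u')|\le(1+3\tau)/\tau.$$

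By (9), $|2\rho\rho'(1-t)|\le C_\tau d^2$, where $C_\tau$ depends only on $\tau$.

Choose a polynomial $P$ with $|(1+t)P(t^2)-1|\le\tau/C_\tau$ on this range of $t$. Then

$$\kappa=(\rho-\rho')^2+2\rho\rho'(1-t^2)P(t^2)$$

satisfies $|\kappa-d_Q|\le\tau d^2$.

Write $1-(1-s)P(s)=\sum_{j=0}^Jb_js^j$, so that $\sum_jb_j=1$. Define

$$\sigma_j(w)=\rho\,(u\otimes\bar u)^{\otimes j},\qquad \sigma_j(0)=0.$$

The form $R_j=(Q\otimes\bar Q)^{\otimes j}$ satisfies $R_j(\sigma_j(w),\sigma_j(w'))=\rho\rho't^{2j}$. Hence

$$\kappa=\sum_{j=0}^Jb_jR_j(\Delta\sigma_j,\Delta\sigma_j).$$

Splitting this quadratic form into its positive and negative parts gives $\sigma_\pm$.

The number $J$, the coefficients $b_j$, the norms of the $R_j$, and the Lipschitz constants of the homogeneous mappings $\sigma_j$ are bounded in terms of $\tau$ alone. So are $\Lambda$ and $K$. The number of real channels is at most $2\sum_{j\le J}(M+M')^{2j}$. ∎

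## Appendix F: Proof of Theorem 8

Summing (5) over the bins and using $\|\Delta\mathbf q_k\|\le\|\Delta\mathbf p_k\|$ gives $(B^{(N)})^2\le\beta^\star$ for all $N$. Also, $\sup_NB^{(N)}$ is finite, because (1) composes finitely many mappings whose Lipschitz constants do not depend on $N$. It remains to prove $\beta^\star\le(B^{(K+1)})^2$.

Let $\mathcal J$ be the closure of the set of Jacobians of the single-bin mapping $(z,q)\mapsto(\psi,\varphi_1,\dots,\varphi_K)$. This set is compact. For $J\in\mathcal J$ and $(\dot a,\dot p)=J(\dot z,\dot q)$, form the vector

$$(A,Z,S)=\Bigl(\|\dot a\|^2,\ \|\dot z\|^2,\ \bigl(\|\dot p_k\|^2-\|\dot q_k\|^2\bigr)_{k=1}^K\Bigr).$$

The set of these vectors is closed under multiplication by nonnegative scalars.

Consider a sum $(A,Z,S)$ of $N$ such vectors with $S\ge0$, and assign one summand to each bin. Since $S\ge0$, there are linear contractions sending $\dot{\mathbf p}_k$ to $\dot{\mathbf q}_k$. If all the $J$ are actual Jacobians, add biases to these contractions so that (1) passes through the corresponding operating points. The derivative of $\mathcal D$ then sends $\dot{\mathbf z}$ to $\dot{\mathbf a}$ and has norm at most $B^{(N)}$. This derivative is a polynomial in the $J$, so the norm bound extends to all of $\mathcal J$. Hence $A\le(B^{(N)})^2Z$.

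Now reweight the summands to maximize $A$ while keeping $(Z,S)$ fixed. This is a feasible and bounded linear program with $K+1$ equality constraints. It has an optimal solution with at most $K+1$ nonzero weights. Therefore every finite sum with $S\ge0$ satisfies

$$A\le(B^{(K+1)})^2Z. \tag{16}$$

Fix $\beta>(B^{(K+1)})^2$. Let $\mathcal C$ be the convex hull of the vectors $(A-\beta Z,S)$ with $\|\dot z\|^2+\|\dot q\|^2=1$. It is compact, and we claim that it misses the nonnegative orthant. Indeed, at a common point, (16) would force $\dot{\mathbf z}=0$. The feedforward structure and $S\ge0$ would then force $\dot{\mathbf p}_1,\dot{\mathbf q}_1,\dot{\mathbf p}_2,\dots,\dot{\mathbf q}_K$ to vanish in turn, contradicting the normalization.

By strict separation, a linear functional with nonnegative coefficients is negative on $\mathcal C$. By compactness, its coefficients can be made positive, and we normalize them to $(1,\lambda_1,\dots,\lambda_K)$. Every Jacobian then satisfies

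$$\|\dot a\|^2+\sum_k\lambda_k\|\dot p_k\|^2\le\beta\|\dot z\|^2+\sum_k\lambda_k\|\dot q_k\|^2.$$

A Lipschitz mapping on a convex domain whose Jacobian is almost everywhere a contraction between weighted Euclidean norms is nonexpansive in those norms. This is (5), so $\beta^\star\le\beta$. ∎
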